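# Uncorrelated Component Analysis Is Optimal for Hashing at Every Hamming Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based retrieval is operated at a fixed Hamming threshold, but hash functions are usually designed for an average over thresholds. For Gaussian data with additive Gaussian noise, Sohn, Kim, and Kim (2016) showed that uncorrelated component analysis (UCA) maximizes the sum of the true positive rates among projection-based codes with independent, unbiased bits. They left open whether one projection can be best at all thresholds. We prove that UCA is such a projection, for every dimension, code length, and pair of covariance matrices. Its precision-recall and ROC curves therefore dominate those of every other code in the class. At each nontrivial threshold the UCA projections are the only maximizers, and the result extends to heavy-tailed Gaussian scale mixtures. The proof rests on a new stochastic comparison between the exceedance count of a correlated Gaussian vector and a sum of independent Bernoulli variables determined by its spectrum.

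## Introduction

Binary hashing answers an approximate nearest neighbor query by returning the items whose codes lie within a Hamming distance $\gamma$ of the query code. The choice of $\gamma$ depends on the application: table lookup needs a very small threshold, while a linear scan can afford a large one. It is therefore useful to know whether the best hash function depends on $\gamma$. Two lines of earlier work bear on this question.

**Projection-based hashing:** Iterative quantization (Gong and Lazebnik 2011) and isotropic hashing (Kong and Li 2012) rotate the principal components before taking signs, and Morvan et al. (2018) give guarantees for rotations that equalize variances. LDAHash (Strecha et al. 2012) projects onto generalized eigenvectors computed from similar and dissimilar pairs. The closest result to ours is Theorem 7 of Sohn, Kim, and Kim (2016), hereafter SKK. In a Gaussian model, it shows that their UCA projection maximizes the true positive rate *summed over* $\gamma$, or equivalently minimizes the mean Hamming distance of a similar pair. SKK remark that a projection optimal for all $\gamma$, if there is one, must solve their problem. They do not establish that one exists. (Our comparisons refer to the conference paper. Of the journal version (Sohn, Kim, and Kim 2017) we have consulted only the abstract.)

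**Extremal properties of the eigenbasis:** Mallat and Zeitouni (2011) conjectured that the eigenbasis of a Gaussian vector is extremal for expected sums of order statistics of its squared coordinates. Approximate forms were proved by Litvak and Tikhomirov (2018) and by Gao, Ji, and Liu (2026). Our problem shares the main obstacle of theirs: a rotation changes the dependence between coordinates as well as their variances.

In this paper, we show that UCA minimizes the Hamming distance of a similar pair in the stochastic order, and not only in the mean. We first remove one coordinate by conditioning (**Step 1**). We then prove that the resulting recursion respects the stochastic order (**Step 2**). Finally, we obtain the optimal recall at every threshold, together with all maximizers (**Step 3**).

## Formulation

### Problem Formulation

Let $\mathbf K,\mathbf K_s\in\mathbb R^{d\times d}$ be positive definite, and let $1\le k\le d$. A *similar pair* is

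$$\mathbf x=\rho\,\mathbf K^{1/2}\mathbf g,\qquad \mathbf x'=\mathbf x+\rho'\,\mathbf K_s^{1/2}\mathbf g'. \tag{1}$$

Here $\mathbf g,\mathbf g'$ are independent standard Gaussian vectors. The scales $(\rho,\rho')$ are positive, independent of $(\mathbf g,\mathbf g')$, and have an arbitrary joint law. The case $\rho=\rho'=1$ is the model of SKK (their Eqs. 28–29 and Lemma 6). Other choices give, for example, multivariate Student data and noise. A *dissimilar pair* consists of two independent points, the first distributed as $\mathbf x$.

A projection-based hash function is $\Phi(\mathbf x)=u(\mathbf W^T\mathbf x+\mathbf b)$, where $\mathbf W\in\mathbb R^{d\times k}$ and $u$ is the coordinatewise unit step. Following Weiss, Torralba, and Fergus (2008) and SKK, we call the code *efficient* if the bits of $\Phi(\mathbf x)$ are unbiased and independent.

A nonzero projection of $\mathbf x$ has a symmetric, everywhere positive density. Unbiasedness therefore means that $\mathbf b=0$ and that no column of $\mathbf W$ vanishes. Two centered jointly Gaussian variables with correlation $c$ have different signs with probability $\arccos(c)/\pi$, so independence means that $\mathbf W^T\mathbf K\mathbf W$ is diagonal. Positive rescaling of columns does not change $\Phi$. Hence the efficient codes are exactly those given by

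$$\mathcal W=\{\mathbf W:\mathbf W^T\mathbf K\mathbf W=\mathbf I\}=\{\mathbf K^{-1/2}\mathbf Q:\mathbf Q^T\mathbf Q=\mathbf I\}.$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\mathbf K_s'=\mathbf K^{-1/2}\mathbf K_s\mathbf K^{-1/2}$. A *UCA projection* is $\mathbf W^*=\mathbf K^{-1/2}\mathbf V$, where the columns of $\mathbf V$ are orthonormal eigenvectors of $\mathbf K_s'$ for $\lambda_1,\dots,\lambda_k$, in any order. This is the transform of SKK, written with symmetric whitening.

### Formulation of Precision and Recall

Write $d_H$ for the Hamming distance between the codes of a similar pair, and set

$$\mathrm{recall}(\mathbf W,\gamma)=\Pr[d_H\le\gamma],\qquad \gamma=0,\dots,k.$$

For $\mathbf W\in\mathcal W$, the code $\Phi(\mathbf x)$ is uniform on $\{0,1\}^k$. The false positive rate is thus $\mathrm{FPR}(\gamma)=2^{-k}\sum_{n\le\gamma}\binom kn$ for every such $\mathbf W$. If a pair is similar with probability $\eta\in(0,1)$, then

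$$\mathrm{TPR}=\eta\cdot\mathrm{recall},\qquad \mathrm{precision}=\frac{\mathrm{TPR}}{\mathrm{TPR}+(1-\eta)\,\mathrm{FPR}}. \tag{2}$$

SKK treat the denominator of the precision as a constant. Under either convention, the precision at a fixed $\gamma$ is a strictly increasing function of the recall.

### Setting the Objective

Our objective is to maximize $\mathrm{recall}(\mathbf W,\gamma)$ over $\mathcal W$ for each $\gamma$ separately. Condition on $(\rho,\rho')$ and put $\sigma=\rho'/\rho$. The vectors $X=\mathbf W^T\mathbf x/\rho$ and $Y=\mathbf W^T(\mathbf x'-\mathbf x)/\rho$ are then independent, with

$$X\sim N(0,\mathbf I),\qquad Y\sim N(0,\sigma^2\mathbf W^T\mathbf K_s\mathbf W).$$

Define the *exceedance count*

$$M=\#\{i:|Y_i|>|X_i|\}. \tag{3}$$

**Lemma 1.** *Conditionally on $(\rho,\rho')$,*

$$\Pr[d_H\le\gamma]=1-\sum_{n=\gamma}^{k-1}2^{-n-1}\binom n\gamma\Pr[M>n].$$

*Proof.* Almost surely, bit $i$ differs exactly when $|Y_i|>|X_i|$ and $X_iY_i<0$. Given $Y$ and $|X_1|,\dots,|X_k|$, the signs of the $X_i$ are independent and fair. So $d_H$ has the law $\mathrm{Bin}(M,1/2)$ given $M$. The probability $\Pr[\mathrm{Bin}(n,1/2)\le\gamma]$ equals $1$ for $n\le\gamma$, and drops by $2^{-n-1}\binom n\gamma$ from $n$ to $n+1$. Summing these drops gives the formula. □

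We write $U\succeq U'$ if $E F(U)\ge EF(U')$ for every nondecreasing $F$. For integer variables this is equivalent to $\Pr[U>n]\ge\Pr[U'>n]$ for all $n$. Let

$$q(\ell)=\frac2\pi\arctan\sqrt\ell,$$

which is the probability that $\sqrt\ell\,|g'|>|g|$ for independent standard normal $g,g'$. For a positive definite matrix $\mathbf S$ with eigenvalues $\ell_1\le\dots\le\ell_k$, let $Z(\mathbf S)$ be a sum of independent Bernoulli variables with means $q(\ell_j)$. Its generating function is

$$G_{\mathbf S}(z)=\prod_{j}\bigl(1-q(\ell_j)+q(\ell_j)z\bigr).$$

If $Y\sim N(0,\mathbf S)$ and $\mathbf S$ is diagonal, then $M$ has the law of $Z(\mathbf S)$. We will prove that $M\succeq Z(\mathbf S)$ for every $\mathbf S$.

## Proposed Analysis

### Step 1: Removing One Coordinate

Let $\tau=\sin^2U$, with $U$ uniform on $(0,\pi/2)$. The formula of Craig (1991) states that for a standard normal $g$ and any real $y$,

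$$\Pr[|g|\ge|y|]=E_\tau\, e^{-y^2/(2\tau)}. \tag{4}$$

Averaging over $y\sim N(0,\ell)$ gives

$$1-q(\ell)=E_\tau\sqrt{\tau/(\ell+\tau)}. \tag{5}$$

For $k\ge2$, a positive definite $\mathbf S$, and any value $\tau\ge0$, write

$$\mathbf S=\begin{pmatrix}s&\mathbf v^T\\ \mathbf v&\mathbf C\end{pmatrix},\qquad \mathbf S_\tau=\mathbf C-\frac{\mathbf v\mathbf v^T}{s+\tau},\qquad w_\tau=\sqrt{\frac{\tau}{s+\tau}}.$$

Let $\nu_1\le\dots\le\nu_{k-1}$ be the eigenvalues of $\mathbf S_\tau$, which depend on $\tau$. Let $\mu_1\le\dots\le\mu_{k-1}$ be those of $\mathbf S_0$.

**Lemma 2.** *For every $\tau\ge0$:*

*(a) $(\mathbf S_\tau+\tau\mathbf I)^{-1}$ is the lower right block of $(\mathbf S+\tau\mathbf I)^{-1}$, and $\det(\mathbf S+\tau\mathbf I)=(s+\tau)\det(\mathbf S_\tau+\tau\mathbf I)$.*

*(b) $\ell_i\le\mu_i\le\nu_i\le\ell_{i+1}$ for $1\le i<k$.*

*(c) $\det(\ell_j\mathbf I-\mathbf S_\tau)=\dfrac{\ell_j+\tau}{s+\tau}\det(\ell_j\mathbf I-\mathbf C)$ for $1\le j\le k$.*

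*Proof.* The matrix $\mathbf S_\tau+\tau\mathbf I$ is a Schur complement of $\mathbf S+\tau\mathbf I$, which gives (a). Cauchy interlacing, applied to the inverses in (a), gives $\ell_i\le\nu_i\le\ell_{i+1}$ for all $\tau\ge0$. Since $\mathbf S_\tau-\mathbf S_0$ is positive semidefinite, $\mu_i\le\nu_i$. This proves (b).

For $y$ outside the spectrum of $\mathbf C$, put $\xi=\mathbf v^T(y\mathbf I-\mathbf C)^{-1}\mathbf v$. Then

$$\det(y\mathbf I-\mathbf S)=(y-s-\xi)\det(y\mathbf I-\mathbf C),\qquad \det(y\mathbf I-\mathbf S_\tau)=\Bigl(1+\frac{\xi}{s+\tau}\Bigr)\det(y\mathbf I-\mathbf C).$$

Eliminating $\xi$ yields the polynomial identity

$$(s+\tau)\det(y\mathbf I-\mathbf S_\tau)=(y+\tau)\det(y\mathbf I-\mathbf C)-\det(y\mathbf I-\mathbf S).$$

Setting $y=\ell_j$ gives (c). □

By Eq. 5, $E_\tau w_\tau=1-q(s)$. Therefore

$$\Psi(z)=q(s)\,z\,G_{\mathbf S_0}(z)+E_\tau\bigl[w_\tau\,G_{\mathbf S_\tau}(z)\bigr] \tag{6}$$

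is the generating function of a random variable on $\{0,\dots,k\}$, which we call $\widetilde Z(\mathbf S)$.

Conditioning produces nonzero means, so we include them in the induction. Let $\mathcal P_k$ be the following statement: *$M\succeq Z(\mathbf S)$ whenever $X\sim N(0,\mathbf I_k)$ and $Y\sim N(\mathbf m,\mathbf S)$ are independent, for any $\mathbf m\in\mathbb R^k$ and any positive definite $\mathbf S$.*

**Lemma 3.** *$\mathcal P_1$ holds. If $k\ge2$ and $\mathcal P_{k-1}$ holds, then $M\succeq\widetilde Z(\mathbf S)$ in dimension $k$, for every mean $\mathbf m$.*

*Proof.* By Eq. 4, $\Pr[|Y_1|\le|X_1|]=E_\tau\widetilde w_\tau$, where

$$\widetilde w_\tau=E_Y\, e^{-Y_1^2/(2\tau)}=w_\tau\, e^{-m_1^2/(2(s+\tau))}\le w_\tau .$$

For $k=1$ this gives $\Pr[M=0]\le1-q(s)$, which is $\mathcal P_1$.

For $k\ge2$, let $M'$ count the exceedances in coordinates $2,\dots,k$, and let $F$ be nondecreasing. Given $(X_1,Y_1)$, the vector $(Y_2,\dots,Y_k)$ is Gaussian with covariance $\mathbf S_0$. By $\mathcal P_{k-1}$,

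$$E\bigl[F(1+M')\,;\,|Y_1|>|X_1|\bigr]\ge(1-E_\tau\widetilde w_\tau)\,EF(1+Z(\mathbf S_0)).$$

On the complementary event, we integrate out $X_1$ by Eq. 4. Reweighting the law of $Y$ by $e^{-Y_1^2/(2\tau)}/\widetilde w_\tau$ gives a Gaussian law with covariance $(\mathbf S^{-1}+\mathbf e_1\mathbf e_1^T/\tau)^{-1}$. By the Sherman–Morrison formula, the lower right block of this covariance is $\mathbf S_\tau$. Applying $\mathcal P_{k-1}$ under the reweighted law,

$$E\bigl[F(M')\,;\,|Y_1|\le|X_1|\bigr]=E_\tau E\bigl[e^{-Y_1^2/(2\tau)}F(M')\bigr]\ge E_\tau\bigl[\widetilde w_\tau\,EF(Z(\mathbf S_\tau))\bigr].$$

Adding the two bounds,

$$EF(M)\ge E_\tau\bigl[(1-\widetilde w_\tau)\,EF(1+Z(\mathbf S_0))+\widetilde w_\tau\,EF(Z(\mathbf S_\tau))\bigr].$$

Lemma 2(b) gives $\nu_i\le\mu_{i+1}$ for $i\le k-2$, so $1+Z(\mathbf S_0)\succeq Z(\mathbf S_\tau)$. Replacing $\widetilde w_\tau$ by the larger $w_\tau$ can therefore only lower the right side, which then equals $EF(\widetilde Z(\mathbf S))$. □

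### Step 2: Comparing the Extreme Probabilities

It remains to prove $\widetilde Z(\mathbf S)\succeq Z(\mathbf S)$. Define

$$H(z)=\frac{\Psi(z)-G_{\mathbf S}(z)}{z-1}=\sum_{n=0}^{k-1}h_nz^n,\qquad h_n=\Pr[\widetilde Z(\mathbf S)>n]-\Pr[Z(\mathbf S)>n]. \tag{7}$$

We must show that every $h_n$ is nonnegative. We begin with the first and the last.

**Lemma 4.** *We have $h_0\ge0$ and $h_{k-1}\ge0$. If $\mathbf v\ne0$, then $h_{k-1}>0$.*

*Proof.* *The first coefficient* is $h_0=G_{\mathbf S}(0)-E_\tau[w_\tau G_{\mathbf S_\tau}(0)]$. Fix $\tau\in(0,1)$, let $\tau'$ have the law used in Eq. 4, and set

$$f(y)=\log E_{\tau'}\Bigl[\sqrt{\tau'}\,\bigl(1+(\tau'-\tau)y\bigr)^{-1/2}\Bigr],\qquad 0<y<1/\tau.$$

Mixtures of log-convex functions are log-convex by Hölder's inequality, so $f$ is convex. By Eq. 5,

$$f\bigl(1/(\ell+\tau)\bigr)=\log\bigl[(1-q(\ell))\sqrt{\ell+\tau}\bigr].$$

We now use the standard argument for Peierls' inequality. Let $\mathbf A=(\mathbf S+\tau\mathbf I)^{-1}$. Let $\mathbf u_1,\dots,\mathbf u_{k-1}$ be orthonormal eigenvectors of its lower right block, each padded with a leading zero. Let $\omega_j$ be the squared first coordinate of the $j$th vector in an orthonormal eigenbasis of $\mathbf S$, so that $\sum_j\omega_j=1$. Jensen's inequality gives $f(\mathbf u_i^T\mathbf A\mathbf u_i)\le\mathbf u_i^Tf(\mathbf A)\mathbf u_i$. Summing over $i$ and using Lemma 2(a),

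$$\sum_i f\Bigl(\frac1{\nu_i+\tau}\Bigr)\le\operatorname{tr}f(\mathbf A)-f(\mathbf A)_{11}=\sum_j(1-\omega_j)\,f\Bigl(\frac1{\ell_j+\tau}\Bigr).$$

Exponentiate, and apply the determinant identity in Lemma 2(a) and then the weighted AM–GM inequality:

$$\frac{w_\tau G_{\mathbf S_\tau}(0)}{G_{\mathbf S}(0)}\le\prod_j\left(\frac{\sqrt{\tau/(\ell_j+\tau)}}{1-q(\ell_j)}\right)^{\omega_j}\le\sum_j\omega_j\frac{\sqrt{\tau/(\ell_j+\tau)}}{1-q(\ell_j)}.$$

By Eq. 5, the right side has mean $1$ over $\tau$. Hence $h_0\ge0$.

*The last coefficient* is $h_{k-1}=q(s)\prod_iq(\mu_i)-\prod_jq(\ell_j)$. Its sign is an instance of the alternating-sum inequality of Szegő (1950). We give the argument in order to track equality.

The derivative of $t\mapsto\log q(e^{2t})$ is $\sin(2\theta)/(2\theta)$, where $\theta=\arctan e^t$. This derivative is strictly decreasing, so the function is strictly concave. For $0<a\le b\le c$ it follows that

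$$q(a)q(c)\le q(b)\,q(ac/b),$$

with equality only if $b\in\{a,c\}$.

Put $s_1=\ell_1$ and $s_{i+1}=s_i\ell_{i+1}/\mu_i$. By induction, $s_i\le\ell_i\le\mu_i\le\ell_{i+1}$ for $i<k$. By Lemma 2(a), $s_k=s$. Multiplying the inequalities

$$q(s_i)q(\ell_{i+1})\le q(\mu_i)q(s_{i+1}),\qquad 1\le i<k,$$

gives $h_{k-1}\ge0$.

If $h_{k-1}=0$, then $\mu_i\in\{s_i,\ell_{i+1}\}$ for each $i$, and so $s_i+\ell_{i+1}=\mu_i+s_{i+1}$. Summing over $i$ gives $\operatorname{tr}\mathbf S=s+\operatorname{tr}\mathbf S_0=\operatorname{tr}\mathbf S-\|\mathbf v\|^2/s$. Thus $\mathbf v=0$. □

### Step 2: Comparing All Tail Probabilities

The other coefficients will be controlled by the signs of $H$ at the roots of $G_{\mathbf S}$. These signs come from a convexity property. For $\theta\in(0,\pi/2)$ and $\varphi\in[0,\pi/2]$, define

$$o=\frac{\theta}{\pi/2-\theta},\qquad \kappa(\theta,\varphi)=\frac{\theta-\varphi}{\sin(\theta-\varphi)\,\sin(\theta+\varphi)}>0,$$

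with $\kappa$ extended continuously to $\varphi=\theta$. If $\ell=\tan^2\theta$, then $o$ is the odds $q(\ell)/(1-q(\ell))$.

**Lemma 5.** *Let $\tau\ge0$ and $0\le\alpha_1\le\beta_1\le\alpha_2\le\dots\le\alpha_{k-1}\le\beta_{k-1}\le\pi/2$. Put*

$$\Lambda(\theta)=\prod_{i=1}^{k-1}\frac{\kappa(\theta,\beta_i)}{\kappa(\theta,\alpha_i)}.$$

*Then $o\,(1+\tau\cot^2\theta)\,\Lambda(\theta)$ is a convex function of $o\in(0,\infty)$.*

*Proof.* We first show that

$$\kappa(\theta,\beta)/\kappa(\theta,\alpha)\ \text{ is log-convex in } 1/o\ \text{ whenever } 0\le\alpha\le\beta\le\pi/2. \tag{8}$$

Euler's product for the sine gives $\log(x/\sin x)=\sum_{n\ge1}a_nx^{2n}$ for $|x|<\pi$, where $a_n=\zeta(2n)/(n\pi^{2n})>0$. Hence

$$\log\kappa(\theta,\varphi)=-\log(\theta+\varphi)+\sum_{n\ge1}a_n\bigl[(\theta-\varphi)^{2n}+(\theta+\varphi)^{2n}\bigr].$$

Each bracket is a polynomial in $\theta^2$ and $\varphi^2$ with nonnegative coefficients. With $t=1/\theta$, we obtain

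$$\log\frac{\kappa(\theta,\beta)}{\kappa(\theta,\alpha)}=\log\frac{1+\alpha t}{1+\beta t}+\sum_{n\ge0}b_nt^{-2n},\qquad b_n\ge0.$$

The series is convex in $t$. The first term has second derivative $\bigl(\frac{\beta}{1+\beta t}\bigr)^2-\bigl(\frac{\alpha}{1+\alpha t}\bigr)^2\ge0$. Since $1/o=\pi t/2-1$ is affine in $t$, this proves (8).

By (8), $\Lambda$ is a convex function of $1/o$. If $f$ is convex on $(0,\infty)$, then so is $o\mapsto of(1/o)$. Thus $o\Lambda$ is convex in $o$.

For the remaining term, note that $o\cot^2\theta=\kappa(\theta,0)/\kappa(\theta,\pi/2)$. With $\beta_0=0$ and $\alpha_k=\pi/2$, this gives

$$o\cot^2\theta\;\Lambda(\theta)=\prod_{i=0}^{k-1}\frac{\kappa(\theta,\beta_i)}{\kappa(\theta,\alpha_{i+1})}.$$

The reflection $(\theta,\varphi)\mapsto(\pi/2-\theta,\pi/2-\varphi)$ preserves $\kappa$, exchanges $o$ and $1/o$, and reverses the order $\beta_i\le\alpha_{i+1}$. By (8), each factor is therefore log-convex in $o$. So the product is convex in $o$, and the lemma follows. □

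**Lemma 6.** *$\widetilde Z(\mathbf S)\succeq Z(\mathbf S)$ for every positive definite $\mathbf S$ of order $k\ge2$.*

*Proof.* The coefficients $h_n$ are continuous in $\mathbf S$. We may therefore assume that $\mathbf S$ and $\mathbf C$ have no common eigenvalue. Such matrices are dense, because the resultant of the two characteristic polynomials is a polynomial in $\mathbf S$ that is nonzero for irreducible tridiagonal $\mathbf S$. Lemma 2(b,c) now gives $\ell_i<\mu_i\le\nu_i<\ell_{i+1}$.

Define angles in $(0,\pi/2)$ by

$$\ell_j=\tan^2\theta_j,\qquad \mu_i=\tan^2\alpha_i,\qquad \nu_i=\tan^2\beta_i.$$

Let $o_1<\dots<o_k$ be the odds of the $\theta_j$. The roots of $G_{\mathbf S}$ are $z_j=-1/o_j$. For a set $I$ of indices, put $R_I(z)=\prod_{l\notin I}(1+o_lz)$. Since $R_j(z_l)\neq0$ exactly when $l=j$, the polynomials $R_1,\dots,R_k$ form a basis for degree at most $k-1$. Write

$$H=\sum_{j=1}^kc_jR_j .$$

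Comparing the constant and leading coefficients and using Lemma 4,

$$\sum_jc_j=h_0\ge0,\qquad \sum_j\frac{c_j}{o_j}=\frac{h_{k-1}}{o_1\cdots o_k}\ge0. \tag{9}$$

*Signs of the $c_j$.* Direct substitution gives $G_{\mathbf S_\tau}(z_j)=\prod_i(1-\beta_i/\theta_j)$ and $G_{\mathbf S_0}(z_j)=\prod_i(1-\alpha_i/\theta_j)$. We also have

$$\theta-\varphi=\kappa(\theta,\varphi)\cos^2\theta\,\cos^2\varphi\,(\tan^2\theta-\tan^2\varphi),$$

and, by Lemma 2(c),

$$\prod_i\frac{\ell_j-\nu_i}{\ell_j-\mu_i}=\frac{s}{s+\tau}\,(1+\tau\cot^2\theta_j).$$

Let $\Lambda_\tau$ be the function of Lemma 5 for the angles $\alpha_i,\beta_i$. Combining these identities,

$$\frac{G_{\mathbf S_\tau}(z_j)}{G_{\mathbf S_0}(z_j)}=D_\tau\,(1+\tau\cot^2\theta_j)\,\Lambda_\tau(\theta_j),\qquad D_\tau=\frac s{s+\tau}\prod_i\frac{\cos^2\beta_i}{\cos^2\alpha_i}.$$

The positive number $D_\tau$ does not depend on $j$. Define

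$$r(o)=E_\tau\bigl[w_\tau D_\tau\;o\,(1+\tau\cot^2\theta)\,\Lambda_\tau(\theta)\bigr].$$

The integrand is continuous in $\tau\in[0,1]$, so $r$ is finite. By Lemma 5, $r$ is convex. Evaluating Eqs. 6 and 7 at $z_j$ gives

$$c_jR_j(z_j)=H(z_j)=\frac{G_{\mathbf S_0}(z_j)}{1+o_j}\,\bigl(q(s)-r(o_j)\bigr).$$

By strict interlacing, both $R_j(z_j)$ and $G_{\mathbf S_0}(z_j)$ have sign $(-1)^{k-j}$. Hence $c_j\ge0$ exactly when $r(o_j)\le q(s)$. Since $r$ is convex, $J=\{j:c_j\ge0\}$ is a set of consecutive indices. It is nonempty by Eq. 9.

If $|J|\ge2$, let $a<b$ be the endpoints of $J$. If $|J|=1$, let $a<b$ be adjacent indices, one of which lies in $J$. In both cases,

$$c_j\,(o_j-o_a)(o_b-o_j)\ge0\qquad\text{for all } j. \tag{10}$$

*A nonnegative decomposition.* For $j\notin\{a,b\}$,

$$R_j=\Bigl(1+\frac{o_ao_b}{o_j}z\Bigr)R_{\{a,b\}}+\frac{(o_j-o_a)(o_b-o_j)}{o_j}\,z\,R_{\{a,b,j\}}.$$

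This is checked by dividing by $R_{\{a,b,j\}}$ and expanding the resulting quadratics. For $j\in\{a,b\}$ the identity holds without the last term. Multiplying by $c_j$ and summing,

$$H=\Bigl(\sum_jc_j+o_ao_b\,z\sum_j\frac{c_j}{o_j}\Bigr)R_{\{a,b\}}+z\sum_{j\ne a,b}\frac{c_j(o_j-o_a)(o_b-o_j)}{o_j}\,R_{\{a,b,j\}}.$$

By Eqs. 9 and 10, every term on the right has nonnegative coefficients. Thus $h_n\ge0$ for all $n$. □

### Step 3: Determining the Optimal Projection

**Theorem 7.** *Let $X\sim N(0,\mathbf I_k)$ and $Y\sim N(\mathbf m,\mathbf S)$ be independent, with $\mathbf S$ positive definite. Then*

$$M=\#\{i:|Y_i|>|X_i|\}\succeq Z(\mathbf S).$$

*If $\mathbf S$ is not diagonal, then $\Pr[M=k]>\Pr[Z(\mathbf S)=k]$.*

*Proof.* Lemmas 3 and 6 prove $\mathcal P_k$ by induction, through the chain $M\succeq\widetilde Z(\mathbf S)\succeq Z(\mathbf S)$. If $\mathbf S$ is not diagonal, permute the coordinates so that $\mathbf v\ne0$. Lemma 4 then gives $\Pr[M=k]-\Pr[Z(\mathbf S)=k]\ge h_{k-1}>0$. □

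We can now state the main result.

**Theorem 8.** *In model (1), let $\mathbf W^*$ be a UCA projection. For every $\mathbf W\in\mathcal W$ and every $\gamma\in\{0,\dots,k\}$,*

$$\mathrm{recall}(\mathbf W,\gamma)\le\mathrm{recall}(\mathbf W^*,\gamma)=E\sum_{\substack{I\subseteq\{1,\dots,k\}\\|I|\le\gamma}}\ \prod_{i\in I}p_i\prod_{i\notin I}(1-p_i), \tag{11}$$

*where $p_i=\frac1\pi\arctan\bigl(\frac{\rho'}{\rho}\sqrt{\lambda_i}\bigr)$ and the expectation is over $(\rho,\rho')$. The projection $\mathbf W^*$ also maximizes the TPR and the precision at every $\gamma$. If equality holds in Eq. 11 for even one $\gamma<k$, then $\mathbf W$ is itself a UCA projection.*

*Proof.* Write $\mathbf W=\mathbf K^{-1/2}\mathbf Q$ and condition on $(\rho,\rho')$. The covariance of $Y$ is $\mathbf S=\sigma^2\mathbf Q^T\mathbf K_s'\mathbf Q$. Let $\mathbf S^*=\sigma^2\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Eigenvalue interlacing for compressions gives $\ell_i\ge\sigma^2\lambda_i$ for $i\le k$ (Horn and Johnson 2013, Section 4.3). Since $q$ is increasing, Theorem 7 yields

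$$M\succeq Z(\mathbf S)\succeq Z(\mathbf S^*).$$

The last variable has the law of $M$ under $\mathbf W^*$. Lemma 1, averaged over $(\rho,\rho')$, now gives the inequality in Eq. 11. Under $\mathbf W^*$ the bits differ conditionally independently, with probabilities $q(\sigma^2\lambda_i)/2=p_i$, which gives the stated value. The claims for the TPR and the precision follow from Eq. 2.

Suppose that $\mathbf Q^T\mathbf K_s'\mathbf Q$ is not diagonal, or that its eigenvalues are not $\lambda_1,\dots,\lambda_k$. Then $\Pr[M=k]>\Pr[Z(\mathbf S^*)=k]$ for every $\sigma$. This follows from Theorem 7 in the first case, and from the strict monotonicity of $q$ in the second. For $\gamma<k$, the probability $\Pr[M=k]$ is subtracted in Lemma 1 with weight $2^{-k}\binom{k-1}\gamma>0$. So the inequality in Eq. 11 is strict.

Equality thus forces $\mathbf Q^T\mathbf K_s'\mathbf Q$ to be diagonal, with entries $\lambda_1,\dots,\lambda_k$ in some order. In particular, $\mathbf Q$ minimizes $\operatorname{tr}(\mathbf Q^T\mathbf K_s'\mathbf Q)$ subject to $\mathbf Q^T\mathbf Q=\mathbf I$. The first-order condition is $\mathbf K_s'\mathbf Q=\mathbf Q(\mathbf Q^T\mathbf K_s'\mathbf Q)$. Hence the columns of $\mathbf Q$ are eigenvectors for $\lambda_1,\dots,\lambda_k$. □

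Taking $\rho=\rho'=1$ and summing Eq. 11 over $\gamma$ recovers the main theorem of SKK. The pointwise statement also covers Hamming ranking, and it bounds the loss of any other projection.

**Corollary 9.** *(a) Let the query be $\mathbf x'$, and let the database consist of $\mathbf x$ and $N$ independent copies of $\mathbf x$ that are independent of the pair. Rank the database by Hamming distance, breaking ties uniformly at random. For all $N$ and $R$, a UCA projection maximizes over $\mathcal W$ the probability that $\mathbf x$ is among the first $R$ items.*

*(b) In the Gaussian case, every $\mathbf W\in\mathcal W$ with columns $\mathbf w_i$ satisfies*

$$\sum_{\gamma=0}^k\bigl|\mathrm{recall}(\mathbf W^*,\gamma)-\mathrm{recall}(\mathbf W,\gamma)\bigr|=\frac1\pi\sum_{i=1}^k\Bigl(\arctan\sqrt{\mathbf w_i^T\mathbf K_s\mathbf w_i}-\arctan\sqrt{\lambda_i}\Bigr).$$

*Proof.* (a) The distances from the query to the other items are i.i.d. $\mathrm{Bin}(k,1/2)$ and independent of the pair. The conditional probability of success is therefore a nonincreasing function of $d_H$ that does not depend on $\mathbf W$. By Theorem 8, $d_H$ is stochastically smallest under $\mathbf W^*$.

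(b) By Theorem 8, the absolute values can be dropped. Now use $\sum_\gamma\mathrm{recall}(\mathbf W,\gamma)=k+1-E\,d_H$, together with the fact that bit $i$ differs with probability $q(\mathbf w_i^T\mathbf K_s\mathbf w_i)/2$. □

## Examples

**Dependence between bit errors can raise the recall.** Let $d=k=2$, $\rho=\rho'=1$, $\mathbf K=\mathbf I$, and $\mathbf K_s=\operatorname{diag}(\varepsilon,2)$, and let $\varepsilon\to0$. After a rotation by $45^\circ$, the limit has $|Y_1|=|Y_2|$, distributed as $|X_1|$. So $M$ is uniform on $\{0,1,2\}$, and each bit differs with probability $1/4$. Table 1 lists the resulting recalls.

Table 1: Limiting recall in the two-bit example.

| | $\gamma=0$ | $\gamma=1$ |
|---|---|---|
| UCA | $1-\frac1\pi\arctan\sqrt2\approx0.696$ | $1$ |
| Rotation by $45^\circ$ | $7/12\approx0.583$ | $11/12$ |
| Independent errors of probability $1/4$ | $9/16\approx0.563$ | $15/16$ |

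At $\gamma=0$, the rotated code does better than independent errors with the same marginals. Thus Theorem 8 cannot be obtained by first replacing the bit errors with independent ones.

**Optimality of the sum does not imply optimality at each threshold.** Consider a pair outside model (1), in which $\mathbf x,\mathbf x'$ are jointly Gaussian, each is $N(0,\mathbf I_2)$, and the cross-covariance is $\operatorname{diag}(2\varepsilon,0)$. UCA, computed from the covariance of $\mathbf x'-\mathbf x$, selects the coordinate axes. These still minimize $E\,d_H$ over $\mathcal W$, because $\arcsin$ is convex on $[0,1]$. Their recall at $\gamma=0$ is

$$\frac14+\frac{\arcsin2\varepsilon}{2\pi}=\frac14+\frac\varepsilon\pi+O(\varepsilon^3).$$

After a rotation by $45^\circ$, all four cross-covariances equal $\varepsilon$. The Hermite expansion of $\operatorname{sgn}(x_1x_2)$ is $\frac2\pi x_1x_2$ plus terms of degree at least four. Hence $E[\operatorname{sgn}(x_1x_2x_1'x_2')]=8\varepsilon^2/\pi^2+O(\varepsilon^4)$, and the recall at $\gamma=0$ is

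$$\frac14\Bigl(1+\frac4\pi\arcsin\varepsilon+\frac{8\varepsilon^2}{\pi^2}\Bigr)+O(\varepsilon^4)=\frac14+\frac\varepsilon\pi+\frac{2\varepsilon^2}{\pi^2}+O(\varepsilon^3).$$

This is larger for small $\varepsilon>0$. So Theorem 8 does not extend to all jointly Gaussian pairs: it uses the independent additive noise of the SKK model.

## Discussion

### Comparison with Other Eigenbasis Results

The objective of SKK is a sum over bits, so it depends only on the diagonal of $\mathbf W^T\mathbf K_s\mathbf W$. The recall at one threshold depends on the whole matrix. Theorem 8 optimizes it over the same class of codes, with no added assumption.

As in SKK, the restriction to projection-based codes is needed. If $k=2$ and $\lambda_1\to0$ with $\lambda_2$ fixed, two bits encoding the quartile of the first UCA component are efficient and have recall tending to one. UCA does not reach this value at $\gamma=0$.

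Applied to all multiples of $\mathbf S$, Theorem 7 says that every order statistic of the ratios $|Y_i/X_i|$, for centered $Y$, is stochastically smallest when $Y$ is written in its eigenbasis. This is an exact statement of the kind conjectured by Mallat and Zeitouni (2011). It does not imply their conjecture, since the random denominators enter our proof through Eq. 4.

Sums of independent Bernoulli variables indexed by eigenvalues also describe the counts of determinantal processes (Hough et al. 2006), and that analogy guided our induction. The use of sign changes in Lemma 6 follows the variation-diminishing method (Karlin 1968).

## Conclusion

We have shown that, under additive Gaussian noise and its scale mixtures, one projection maximizes precision and recall at every Hamming threshold among all efficient projection-based codes. This projection is UCA, and no other code in the class matches it at any nontrivial threshold. Its optimal curve is given explicitly by Eq. 11. The argument treats the bits symmetrically, so it leaves open the corresponding question for weighted Hamming distances and multi-table lookup.
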